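# Rate Bounds for Linear and Semidefinite Programming Decoding of Slepian-Wolf Codes Based on Hash Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at which rates a Slepian-Wolf code with the strong hash property can be decoded by a small convex program. The source $(X,Y)$ is memoryless with a strictly positive distribution, and the decoder knows $Y$. The feasible set of the program contains the transmitted bin and does not depend on the side information. Decoding succeeds if the source sequence is the only feasible point of its joint type.

Let $\rho$ be the maximal correlation of $X$ and $Y$. Below the rate $(1-\rho^2)H(X)$, we prove that every semidefinite program of size at most $2^{cn/\log^2n}$ fails with probability tending to one, for every such ensemble, linear or not. We also construct ensembles with the strong hash property that are decoded by linear programs of polynomial size.

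The two bounds differ by at most one bit when $Y$ is a block of a 2-design with $q$ points and block size $\ell$, and $X$ is a point of that block, up to sufficiently small noise. The optimal rate is then $(1-1/\ell)\log q$ within one bit, while the Slepian-Wolf limit is about $\log\ell$. For a doubly symmetric binary source with $\rho\to0$, the largest saving in rate is of order $\rho^4$ up to a logarithmic factor, while the mutual information is of order $\rho^2$.

## I. Introduction

The purpose of this paper is to measure how far convex programming can go in implementing the Slepian-Wolf codes of Muramatsu and Miyake [1]. They prove that every ensemble with a strong hash property achieves the region of [3] under minimum-divergence decoding. They propose to carry out this decoding by one linear program for each joint type, using the relaxation of [4]. They observe that the solutions are often fractional, and they leave a good implementation as an open problem [1, Section VI].

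We allow any ensemble with the strong hash property and any linear or semidefinite relaxation of its bins. Let $R^*$ be the infimum of the rates at which programs of polynomial size recover $X$ when the decoder knows $Y$. For every strictly positive source with $|\mathcal X|=q$, we prove
$$
(1-\rho^2)H(X)\le R^*\le h(\delta)+\delta\log(q-1),\qquad \delta=1-2^{-H(X|Y)}. \tag{1}
$$
The lower bound holds up to size $2^{cn/\log^2n}$, and it has a stronger form when $X$ is a uniform bit.

For slightly noisy 2-designs, (1) determines $R^*$ within one bit. An example is the league problem of [19], where $Y$ names two of $q$ teams and $X$ is the winner. Exact decoding needs about one bit per symbol. Convex decoding needs between $\frac12\log q$ and $\frac12\log q+1$ bits.

Without the hash property, linear programming decoding can approach capacity [5]. Ghazi and Lee [6] bound its Sherali-Adams and Lasserre strengthenings on random regular LDPC codes. Lower bounds for arbitrary semidefinite programs were proved in [9] and made nearly exponential by Kothari and Lin [10]. The closest result is that of Pelleriti and Pokutta [11]. They prove exponential bounds when the instances and the solutions are both exactly uniform on every small set of coordinates, as for cosets of a code with large dual distance. The hash property does not imply this uniformity, and the upper bound in (1) shows that small programs can indeed succeed. The question is where the transition occurs.

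The converse has three steps.

1. The hash property bounds the low-degree part of a bin. We use kernels of the kind that give the Plotkin bound and the first bound of [14].
2. For *independent* side information, this yields a polynomial whose values are nearly feasible. This step follows the idea of pseudo-calibration [12], [13] and uses the decomposition of [10].
3. We transfer this conclusion to the *true* side information. The two distributions are almost mutually singular at rates above $H(X|Y)$, and their low moments agree only approximately. Lemma 6 makes the transfer with arbitrarily little added noise, which is what preserves the constant $\rho^2$ in (1). It is the main new tool.

The direct part combines short inner codes with a random global code, in the spirit of [17], [18].

## II. Definitions and Notations

Logarithms have base 2. The binary entropy is $h$, and $H_q(\delta)\equiv h(\delta)+\delta\log(q-1)$. Sequences are written in boldface, and $\chi(\cdot)$ is the indicator of a condition.

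Throughout, $\mu=\mu_{XY}$ is a **strictly positive** distribution on a finite set $\mathcal X\times\mathcal Y$ with $q\equiv|\mathcal X|\ge2$. Product distributions are denoted by the same letters. The maximal correlation $\rho=\rho(\mu)$ is given by
$$
\rho^2\equiv\max\big\{E\big[E[\varphi(X)|Y]^2\big]:\ E\varphi(X)=0,\ E\varphi(X)^2=1\big\}.
$$
It is less than one. Let $\mathcal T\subset\mathcal X^n$ consist of the sequences whose type is within $\ell_1$-distance $n^{-1/3}$ of $\mu_X$. We define
$$
\overline R\equiv H_q\big(1-2^{-H(X|Y)}\big),\qquad
\underline R(\kappa)\equiv
\begin{cases}
1-h\Big(\frac{1-\sqrt{1-\kappa^2}}2\Big)&\text{if $X$ is a uniform bit,}\\
(1-\kappa)H(X)&\text{otherwise.}
\end{cases}
$$
The first case is at least $1-\kappa$, because $h(\lambda)\le2\sqrt{\lambda(1-\lambda)}$.

We also use functions on a cube $\{\pm1\}^N$ with the uniform measure. Their values lie in a finite-dimensional real Hilbert space, and matrices carry the Hilbert-Schmidt norm. We write $\|f\|_p\equiv(E\|f\|^p)^{1/p}$, and $f^{\le d}$ is the part of $f$ of degree at most $d$. The noise operator $T_\sigma$ averages over independent flips of probability $(1-\sigma)/2$. The cone $\mathcal P_d$ consists of the polynomials of degree at most $d$ whose values on the cube are positive semidefinite $r\times r$ matrices.

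Two known facts are used. The first is hypercontractivity [20]:
$$
\|T_\sigma f\|_{1+\sigma^{-2}}\le\|f\|_2,\qquad\text{and hence}\qquad \|f\|_8\le7^{d/2}\|f\|_2\ \text{ if }\deg f\le d. \tag{2}
$$
The second is due to Mendel and Naor [15, Theorem 5.1]. For $1<p<\infty$ and $0<\sigma<1$, there are $C,c>0$, depending only on $p$ and $\sigma$, such that $\|T_\sigma f\|_p\le C2^{-ck}\|f\|_p$ whenever $f^{\le k}=0$. Applying this to the conjugate exponent and using duality, we obtain, for every $f$,
$$
\min_{\deg P\le k}\|T_\sigma f-P\|_p\le C2^{-ck}\|f\|_p. \tag{3}
$$

## III. Strong Hash Property and Relaxations

### A. Hash Property

**Definition 1** ([1]). An ensemble is a sequence of random functions $\mathsf A\in\mathcal A$ on $\mathcal X^n$. Let $\mathrm{Im}\mathcal A$ be the union of the images of the members of $\mathcal A$, and let $M\equiv|\mathrm{Im}\mathcal A|$. The *rate* is $\limsup\frac1n\log M$. The ensemble has a *strong hash property* if there are $\alpha(n)\to1$ and $\beta(n)\to0$ such that, for every $\mathbf x$,
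$$
\sum_{\mathbf x'\ne\mathbf x:\ \Pr\{\mathsf A\mathbf x=\mathsf A\mathbf x'\}>\alpha/M}\Pr\{\mathsf A\mathbf x=\mathsf A\mathbf x'\}\le\beta. \tag{4}
$$

The set $\mathcal C_A(a)\equiv\{\mathbf x:A\mathbf x=a\}$ is called a bin. Let $\mathsf a$ be uniform on $\mathrm{Im}\mathcal A$. The variables $\mathsf A$, $\mathsf a$ and the source are independent.

**Lemma 1** ([2, Lemma 2], [1, Lemmas 1 and 3]). If (4) holds, then every nonempty $\mathcal S\subset\mathcal X^n$ satisfies
$$
\Pr\{\mathcal S\cap\mathcal C_{\mathsf A}(\mathsf a)=\emptyset\}\le\alpha-1+M(\beta+1)/|\mathcal S|.
$$

Fix an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ of $L^2(\mu_X)$. For $\mathbf s\in\{0,\dots,q-1\}^n$, let $\varphi_{\mathbf s}(\mathbf x)\equiv\prod_i\varphi_{s_i}(x_i)$, and let $|\mathbf s|$ count the nonzero entries. For a nonnegative measure $w$ on $\mathcal X^n$, define
$$
\Lambda_{\kappa,D}(w)^2\equiv\sup_b\sum_{|\mathbf s|\le D}\kappa^{|\mathbf s|}\Big\|\sum_{\mathbf x}w(\mathbf x)\varphi_{\mathbf s}(\mathbf x)b(\mathbf x)\Big\|^2,
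$$
where $b$ ranges over maps into the unit ball of a Hilbert space. Let $\omega_{A,a}$ be $\mu_X$ conditioned on $\mathcal T\cap\mathcal C_A(a)$. The next lemma is proved in Appendix A.

**Lemma 2.** Let $0<\kappa<1$ and $R<\underline R(\kappa)$. There is $\vartheta>0$ such that every ensemble of rate at most $R$ with a strong hash property satisfies the following.

(a) $\Lambda_{\kappa,\vartheta n}(\omega_{\mathsf A,\mathsf A\mathbf X})\to1$ in probability.

(b) $\Pr\{(\mathsf A,\mathsf A\mathbf X)\in\mathcal E\}\le\Pr\{(\mathsf A,\mathsf a)\in\mathcal E\}+o(1)$, uniformly over sets $\mathcal E$.

### B. Relaxations

Let $\Delta_n$ be the set of $n$-tuples $\mathbf z=(z_1,\dots,z_n)$ of distributions on $\mathcal X$. We identify each $\mathbf x\in\mathcal X^n$ with the corresponding vertex of $\Delta_n$. The *joint type* of $\mathbf z$ with $\mathbf y$ is the matrix
$$
t_{\mathbf y}(\mathbf z)(x,y)\equiv\frac1n\sum_{i:y_i=y}z_i(x).
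$$
For $L:\mathcal X\times\mathcal Y\to\mathbb R$, put $L_{\mathbf y}(\mathbf z)\equiv n\langle L,t_{\mathbf y}(\mathbf z)\rangle$.

**Definition 2.** A *relaxation of size $r$* of $\mathcal C\subset\mathcal X^n$ is a set $Q$ with $\mathcal C\subset Q\subset\Delta_n$ that is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices.

This includes linear programs with $r$ inequalities and any number of auxiliary variables. The following lemma is standard [7], [8], [16]. Its proof is recalled in Appendix B.

**Lemma 3.** Let $Q$ be a relaxation of $\mathcal C$ of size $r$. Let $0\le L\le1$ and $\mathrm{val}(\mathbf y)\equiv\sup_QL_{\mathbf y}$. There are positive semidefinite $r\times r$ matrices such that, for all $\mathbf y\in\mathcal Y^n$ and $\mathbf x\in\mathcal C$,
$$
\mathrm{val}(\mathbf y)-L_{\mathbf y}(\mathbf x)=\langle\Phi(\mathbf y),\Psi(\mathbf x)\rangle,\qquad \mathrm{tr}\,\Phi(\mathbf y)\le rn,\qquad \mathrm{tr}\,\Psi(\mathbf x)\le1 .
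$$

## IV. Slepian-Wolf Source Coding

The encoder sends $a=A\mathbf x$, and the decoder knows $A$, $a$ and $\mathbf y$. A *convex decoder of size $r$* assigns to each $(A,a)$ a relaxation $Q_{A,a}$ of $\mathcal C_A(a)$ of size at most $r$. The assignment need not be efficiently computable.

The decoder *succeeds* if $\mathbf x$ is the only point $\mathbf z\in Q_{A,A\mathbf x}$ with $t_{\mathbf y}(\mathbf z)=t_{\mathbf y}(\mathbf x)$. This says that the program of [1] for the true joint type has no other solution. It is also necessary for the usual criterion of [4], that $\mathbf x$ be the unique maximizer of the log-likelihood over $Q_{A,A\mathbf x}$.

Let $R^*$ be the infimum of the rates of ensembles with a strong hash property that have a convex decoder of polynomial size whose success probability tends to one. The probability is taken over $\mathsf A$ and the source. The following theorems are proved in Section VI.

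**Theorem 1.** For every $R>\overline R$, there is an ensemble of rate at most $R$ with a strong hash property and a linear programming decoder of polynomial size for which, with probability tending to one, $\mathbf X$ is the unique maximizer of the log-likelihood. If $\mathcal X$ is a field, the functions can be matrices with $O(\log n)$ nonzero entries per column.

**Theorem 2.** For every $R<\underline R(\rho^2)$, there is $c=c(\mu,R)>0$ such that the following holds. For every ensemble of rate at most $R$ with a strong hash property, every convex decoder of size at most $2^{cn/\log^2n}$ has success probability tending to zero.

Thus $\underline R(\rho^2)\le R^*\le\overline R$. We now evaluate these bounds. Recall that a 2-design is a nonempty family of $\ell$-subsets of $\mathcal X$, called blocks, such that all pairs of points lie in the same number of blocks.

**Corollary 1.** Let $Y$ be a uniform block of a 2-design with $2\le\ell<q$. Let $X$ be uniform on $Y$ with probability $1-\xi$, and uniform on $\mathcal X$ otherwise. For all sufficiently small $\xi>0$,
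$$
\Big(1-\frac1\ell\Big)\log q\le R^*\le\Big(1-\frac1\ell\Big)\log q+h\Big(\frac1\ell\Big),
$$
whereas $H(X|Y)\to\log\ell$ as $\xi\to0$.

*Proof.* The variable $X$ is uniform, and two distinct random points of $Y$ form a uniform pair of distinct points. If $\varphi$ has mean zero and variance one, its average over $Y$ therefore has second moment $\frac1\ell-\frac{1-1/\ell}{q-1}$. Hence
$$
\rho^2=(1-\xi)^2\frac{q-\ell}{\ell(q-1)}<\frac1\ell .
$$
As $\xi\to0$, $\overline R$ tends to $h(1/\ell)+(1-1/\ell)\log(q-1)$, which is strictly below the stated upper bound. ∎

**Corollary 2.** Let $X$ and $Y$ be uniform bits with $\Pr\{X\ne Y\}=(1-\rho)/2$. As $\rho\to0$,
$$
(1-o(1))\frac{\rho^4}{8\ln2}\le1-R^*\le(1+o(1))\,\rho^4\log\frac1\rho,
$$
whereas $I(X;Y)\sim\rho^2/(2\ln2)$.

*Proof.* The maximal correlation is $\rho$, and $1-\underline R(\rho^2)\sim h(\rho^4/4)$. For $\delta=1-2^{-H(X|Y)}$, we have $1-2\delta=2^{I(X;Y)}-1\sim\rho^2/2$ and $1-h(\delta)\sim(1-2\delta)^2/(2\ln2)$. ∎

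**Remark 1.** In Corollary 1 with $\xi\to0$, the bounds $\underline R(\rho^2)$ and $\overline R$ become the Plotkin and Gilbert-Varshamov bounds on the redundancy of a $q$-ary code with the same relative distance $1-1/\ell$. Since $\overline R$ depends only on $q$ and $H(X|Y)$, these sources are within one bit of the worst sources with those parameters.

**Remark 2.** The two-encoder program of [1] relaxes each bin separately and links the two sequences coordinate by coordinate. Fixing either sequence to its true value gives a convex decoder in our sense. Such a program, if its size is within the bound of Theorem 2, therefore needs both $R_X\ge(1-\rho^2)H(X)$ and $R_Y\ge(1-\rho^2)H(Y)$. For the points and lines of a large projective plane with small noise, the sum rate must be at least $2\log q-o(1)$, while $H(X,Y)$ is about $\frac32\log q$.

## V. Fundamental Lemmas for Theorem 2

The lemmas of this section are proved in Appendices C–F. Their constants do not depend on the dimension of the cube or on $r$. We write $d_*\equiv d/\log^2d$.

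The first lemma is not new in substance. Its proof is the decomposition of [10, Section 3.1] followed by (3). An approximation theorem with an exponent linear in $d$ is given in [11].

**Lemma 4.** For $\frac12\le\sigma<1$, there is $c>0$ such that, for all large $d$, every matrix-valued function $W$ with $0\preceq W\preceq I$ satisfies
$$
\min_{P\in\mathcal P_d}\|T_\sigma W-P\|_2\le r2^{-cd_*}.
$$

**Lemma 5.** For $\frac12\le\sigma<1$ and $p=1+\sigma^{-2}$, there is $c>0$ such that the following holds for all large $d$ and all $r\le2^{cd_*}$. If $G\succeq0$ pointwise and $\|G^{\le d}\|_2\le2$, then some $P\in\mathcal P_d$ satisfies
$$
\|T_{\sigma^3}G^{\le d}-P\|_p\le2^{-2cd_*}.
$$

The next lemma says that a polynomial which is small under the uniform measure remains small under a noisy version of $\pi$. Only the low-degree part of $\pi$ is restricted, so $\pi$ may be supported on an exponentially small fraction of the cube.

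**Lemma 6.** For $0<\sigma<1$ and $p>2$, there is $K\ge1$ with the following property. Let $d\ge1$, let $\pi$ be a probability density on the cube with $\|\pi^{\le Kd}\|_2\le2$, and let $\mathbf U$ have density $T_\sigma\pi$. Every polynomial $f$ of degree at most $d$ satisfies
$$
\Pr\{\|f(\mathbf U)\|>1\}\le K\big(\|f\|_p^{1/2}+2^{-d}\big).
$$

For $p=4$ this follows from the Cauchy-Schwarz inequality. However, reaching $L^4$ through (2) takes a fixed amount of noise, which would lose a constant factor in $\rho^2$. We need $p$ arbitrarily close to 2.

These lemmas give a lower bound on the value of a relaxation at the true side information.

**Lemma 7.** Let $\tilde\mu$ have the same marginals as $\mu$, and let $0<\kappa<1$ satisfy $\rho(\mu)^2,\rho(\tilde\mu)^2\le\kappa$. Let $0\le L\le1$ and $\vartheta,\delta>0$. There is $c>0$ such that the following holds for every sequence $\varepsilon_n\to0$.

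Let $\omega$ be a distribution on $\mathcal T$ with $\Lambda_{\kappa,\vartheta n}(\omega)\le1+\varepsilon_n$, and let $Q$ be a relaxation of its support of size at most $2^{cn/\log^2n}$. Draw $\mathbf X$ from $\omega$ and $\mathbf Y$ from $\mu_{Y|X}(\cdot|\mathbf X)$. Then, uniformly in $\omega$ and $Q$,
$$
\Pr\big\{\mathrm{val}(\mathbf Y)\ge n(E_{\tilde\mu}L-8\delta)\big\}\to1 .
$$

## VI. Proof of Theorems

### A. Proof of Theorem 1

If $R\ge\log q$, the identity function suffices. Otherwise choose $\delta<1-1/q$ and $\gamma$ such that
$$
H(X|Y)<\gamma<-\log(1-\delta),\qquad H_q(\delta)<R.
$$
Let $\lambda\equiv\delta/[(1-\delta)(q-1)]<1$. Then $H_q(\delta)=-\log(1-\delta)-\delta\log\lambda$, and so $\gamma<R$.

Let $m\equiv\lceil K\log n\rceil$ for a large constant $K$. Fix sizes $m_1,\dots,m_t\in\{m,m+1\}$ with sum $n$, and partition the coordinates uniformly at random into sets $B_j$ of these sizes. Put $k_j\equiv\lceil\gamma m_j/\log q\rceil$. Let $\mathsf A_j:\mathcal X^{B_j}\to\mathcal X^{k_j}$ be independent uniformly random functions, or uniformly random matrices if $\mathcal X$ is a field. Write $M_1\equiv\prod_jq^{k_j}=2^{n(\gamma+o(1))}$.

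Independently, draw $\mathsf A_0$ from an ensemble on $\mathcal X^n$ with a strong hash property, parameters $\alpha_0,\beta_0$, and image size $M_0=2^{n(R-\gamma+o(1))}$. Over a field we take the sparse ensemble of [1, Section III-B]. Define
$$
\mathsf A\mathbf x\equiv(\mathsf A_0\mathbf x,\mathsf A_1\mathbf x_{B_1},\dots,\mathsf A_t\mathbf x_{B_t}).
$$
Then $M\le M_0M_1$, so the rate is at most $R$. In the linear case each column has weight $O(\log n)$.

First, we verify the hash property. The collision probability of $\mathbf x$ and $\mathbf x'$ is $p_0p_1$, where $p_0$ is that of $\mathsf A_0$ and
$$
M_1p_1=E\prod_jq^{k_j\chi(\mathbf x_{B_j}=\mathbf x'_{B_j})}.
$$
Suppose that the Hamming distance $d_H(\mathbf x,\mathbf x')$ is at least $\delta n$. The sequences agree on a uniformly random set of size $v$ with probability at most $(1-\delta)^v$. Bounding each factor by $1+q^{k_j}\chi(\cdot)$ and expanding, we get
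$$
M_1p_1\le\prod_j\big(1+q^{k_j}(1-\delta)^{m_j}\big)\le\big(1+q[2^\gamma(1-\delta)]^m\big)^n\equiv\alpha_1 .
$$
For large $K$, $\alpha_1\to1$.

For the closer sequences we use $1\le\lambda^{d_H-\delta n}$ and $1+(q-1)\lambda=(1-\delta)^{-1}$. This gives
$$
\sum_{\mathbf x':d_H<\delta n}M_1p_1\le\lambda^{-\delta n}\prod_j\big(q^{k_j}+(1-\delta)^{-m_j}\big)\le(q+1)^t\,2^{nH_q(\delta)}.
$$
If $p_0p_1>\alpha_0\alpha_1/M$, then either $p_0>\alpha_0/M_0$, or $p_0\le\alpha_0/M_0$ and $d_H<\delta n$. Hence (4) holds with
$$
\alpha=\alpha_0\alpha_1\to1,\qquad \beta=\beta_0+\frac{\alpha_0(q+1)^t2^{nH_q(\delta)}}{M_0M_1}\to0 .
$$

Next, let $Q$ be the product over $j\ge1$ of the convex hulls of the bins $\mathcal C_{A_j}(a_j)$. It contains $\mathcal C_A(a)$ and is described by at most $nq^{m+1}=n^{O(1)}$ nonnegative variables. If one function $A$ arises from several random choices, we use the choice with the highest success probability.

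The sequence $\mathbf X$ is the unique maximizer of the log-likelihood if each $\mathbf X_{B_j}$ is the unique most likely member of its bin. Fix $H(X|Y)<\gamma'<\gamma$. At most $2^{\gamma'm_j}$ sequences have conditional probability at least $2^{-\gamma'm_j}$. So block $j$ fails with probability at most
$$
\Pr\{\mu_{X|Y}(\mathbf X_{B_j}|\mathbf Y_{B_j})<2^{-\gamma'm_j}\}+2^{-(\gamma-\gamma')m_j}\le2^{-c'm},
$$
where $c'>0$ does not depend on $K$. For large $K$, the sum over the blocks tends to zero. ∎

### B. Proof of Theorem 2

Choose $\kappa\in(\rho^2,1)$ with $R<\underline R(\kappa)$, and take $\vartheta$ from Lemma 2. Let $\mathcal D$ be the space of matrices $t$ with $\sum_xt(x,y)=0$ for all $y$. The set
$$
\mathcal K\equiv\{t_{\mathbf Y}(\mathbf z)-t_{\mathbf Y}(\mathbf X):\mathbf z\in Q_{\mathsf A,\mathsf A\mathbf X}\}\subset\mathcal D
$$
is convex, contains $0$, and has diameter at most 2.

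We claim that for each unit vector $L\in\mathcal D$ there are $\delta_L,c_L>0$ such that, for decoders of size at most $2^{c_Ln/\log^2n}$,
$$
\Pr\Big\{\sup_{t\in\mathcal K}\langle L,t\rangle\ge\delta_L\Big\}\to1. \tag{5}
$$
We use the fact that $t_{\mathbf Y}(\mathbf X)\to\mu$ in probability.

First, suppose that $L$ is not of the form $f(x)+g(y)$. Its orthogonal projection $L^\circ$ onto the matrices with zero row and column sums is then nonzero. Since $\mu$ is strictly positive, $\tilde\mu\equiv\mu+\varepsilon L^\circ$ is a distribution for small $\varepsilon>0$. It has the marginals of $\mu$, it satisfies $\rho(\tilde\mu)^2\le\kappa$ by continuity, and $E_{\tilde\mu}L>E_\mu L$.

Given $\mathsf A=A$, $A\mathbf X=a$ and $\mathbf X\in\mathcal T$, the law of $\mathbf X$ is $\omega_{A,a}$. Hence (5) follows from Lemma 2(a) and Lemma 7, applied with a small $\delta$ to an affine rescaling of $L$.

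Next, suppose that $L=f(x)+g(y)$. Then $f$ is not constant, since $L$ is a nonzero member of $\mathcal D$. As $R<H(X)$, there is a distribution $\mu'$ near $\mu_X$ with $H(\mu')>R$ and $E_{\mu'}f>E_{\mu_X}f$. A type class closest to $\mu'$ has $2^{n(H(\mu')-o(1))}$ elements. By Lemmas 1 and 2(b), it meets $\mathcal C_{\mathsf A}(\mathsf A\mathbf X)$ with probability tending to one. This proves (5).

The event in (5) implies $\sup_{\mathcal K}\langle L',t\rangle>0$ whenever $\|L'-L\|<\delta_L/2$. Cover the unit sphere of $\mathcal D$ by finitely many such balls, and let $c$ be the least of their constants $c_L$. With probability tending to one, $\mathcal K$ has no supporting hyperplane at $0$, so $0$ is interior to $\mathcal K$ in $\mathcal D$.

In that case two points $\mathbf z_\pm\in Q_{\mathsf A,\mathsf A\mathbf X}$ have joint types $t_{\mathbf Y}(\mathbf X)\pm t$ with $t\ne0$. Their midpoint has the true joint type. It differs from $\mathbf X$, because $\mathbf X$ is a vertex of $\Delta_n$. Hence the decoder fails. ∎

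## VII. Conclusion

We have bounded the rate at which codes with the strong hash property can be decoded by small convex programs. For slightly noisy 2-designs the bounds agree within one bit, and they exceed the Slepian-Wolf limit by a factor that is unbounded as $q$ grows with $\ell$ fixed. This loss is caused by the hash property: if $\mathsf A_0$ is omitted in Section VI-A, the same linear program works at every rate above $H(X|Y)$.

The value of $R^*$ for a general source remains open, as does the logarithmic factor in Corollary 2. Our converse does not cover decoders that adapt the feasible set to $\mathbf y$ or post-process fractional solutions. We have not treated the broadcast code of [1].

## Appendix

### A. Proof of Lemma 2

Fix $0<\varepsilon<\underline R(\kappa)-R$, and write $\Lambda=\Lambda_{\kappa,\vartheta n}$. For small $\vartheta$ and large $n$, we construct a kernel $K\ge0$ on $\mathcal T\times\mathcal T$ such that every measure $w$ on $\mathcal T$ satisfies
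$$
\Lambda(w)^2\le\sum_{\mathbf x,\mathbf x'}w(\mathbf x)w(\mathbf x')K(\mathbf x,\mathbf x'), \tag{6}
$$
and such that
$$
\sum_{\mathbf x,\mathbf x'}\mu_X(\mathbf x)\mu_X(\mathbf x')K(\mathbf x,\mathbf x')\le1+o(1),\qquad K\le2^{n(H(X)-\underline R(\kappa)+\varepsilon)}. \tag{7}
$$

First, consider the case $\underline R(\kappa)=(1-\kappa)H(X)$. Let $I$ contain each coordinate independently with probability $\kappa$. Call $\mathbf x$ *light* if $\mu_X(\mathbf x_I)<2^{-n(\kappa H(X)+\varepsilon/2)}$. By Hoeffding's inequality, each $\mathbf x\in\mathcal T$ is light with probability at most $2^{-c_1n}$, for some $c_1>0$. For small $\vartheta$,
$$
\sum_{|\mathbf s|\le\vartheta n}\varphi_{\mathbf s}(\mathbf x)^2\le\sum_{j\le\vartheta n}\binom nj\big(\min_x\mu_X(x)\big)^{-j}\le2^{c_1n/2}.
$$

In the definition of $\Lambda$, write $\kappa^{|\mathbf s|}=\Pr\{\mathrm{supp}\,\mathbf s\subset I\}$. Split $w$ into its non-light and light parts, and use $\|u+v\|^2\le(1+\frac1n)\|u\|^2+(1+n)\|v\|^2$. For the non-light part, drop the restriction on $|\mathbf s|$ and use
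$$
\sum_{\mathrm{supp}\,\mathbf s\subset I}\varphi_{\mathbf s}(\mathbf x)\varphi_{\mathbf s}(\mathbf x')=\frac{\chi(\mathbf x_I=\mathbf x'_I)}{\mu_X(\mathbf x_I)}.
$$
By the triangle inequality, the squared norm of the light part is at most $2^{c_1n/2}w(\text{light})\,w(\mathcal T)$. Hence (6) and (7) hold with
$$
K(\mathbf x,\mathbf x')\equiv\Big(1+\frac1n\Big)E_I\frac{\chi(\mathbf x_I=\mathbf x'_I,\ \mathbf x\text{ not light})}{\mu_X(\mathbf x_I)}+(1+n)2^{-c_1n/2}.
$$

Next, let $X$ be uniform on $\{\pm1\}$. Put $\lambda\equiv(1-\sqrt{1-\kappa^2})/2$ and $t\equiv\sqrt{\lambda/(1-\lambda)}$, so that $\kappa=2t/(1+t^2)$. Let $p_n\equiv\Pr\{\mathrm{Bin}(n,\lambda)\le(\lambda+\vartheta)n\}$, which tends to one. Define
$$
K(\mathbf x,\mathbf x')\equiv\frac1{p_n(1+t^2)^n}\Big(\sum_{|S|\le(\lambda+2\vartheta)n}t^{|S|}\prod_{i\in S}x_ix'_i\Big)^2 .
$$
Every monomial $\prod_{i\in V}x_ix'_i$ has a nonnegative coefficient in $K$. For $|V|\le\vartheta n$, count only the pairs $S,S'$ with symmetric difference $V$ and $|S\cap S'|\le(\lambda+\vartheta)n$. The coefficient is then at least
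$$
p_n^{-1}\kappa^{|V|}\Pr\{\mathrm{Bin}(n-|V|,\lambda)\le(\lambda+\vartheta)n\}\ge\kappa^{|V|}.
$$
Together with $K\ge0$ and $\langle b(\mathbf x),b(\mathbf x')\rangle\le1$, this gives (6). The mean of $K$ is at most $1/p_n$. For small $\vartheta$, the Cauchy-Schwarz inequality gives $K\le2^{nh(\lambda+2\vartheta)}/p_n$, and (7) follows.

Finally, let $w(\mathbf x)\equiv M\mu_X(\mathbf x)\chi(\mathbf x\in\mathcal T\cap\mathcal C_{\mathsf A}(\mathsf a))$, with total mass $|w|$. By (4), (6) and (7),
$$
\begin{aligned}
E\Lambda(w)^2&\le M\sum_{\mathbf x,\mathbf x'\in\mathcal T}\mu_X(\mathbf x)\mu_X(\mathbf x')K(\mathbf x,\mathbf x')\Pr\{\mathsf A\mathbf x=\mathsf A\mathbf x'\}\\
&\le\alpha(1+o(1))+(1+\beta)M\,2^{-n(\underline R(\kappa)-\varepsilon-o(1))}=1+o(1).
\end{aligned}
$$
We also have $\Lambda(w)\ge|w|$ and $E|w|=\mu_X(\mathcal T)\to1$. So both $|w|$ and $\Lambda(w)$ tend to one in mean square. Part (b) follows from
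$$
\Pr\{(\mathsf A,\mathsf A\mathbf X)\in\mathcal E,\ \mathbf X\in\mathcal T\}=E\big[|w|\,\chi((\mathsf A,\mathsf a)\in\mathcal E)\big].
$$
Part (a) follows from (b) and $\omega_{\mathsf A,\mathsf a}=w/|w|$. ∎

### B. Proof of Lemma 3

Restrict all matrices to the range of a feasible matrix of maximal rank. The program is then strictly feasible. By strong duality there is $\Phi(\mathbf y)\succeq0$ such that $\mathrm{val}(\mathbf y)-L_{\mathbf y}(\mathbf z)=\langle\Phi(\mathbf y),Z\rangle$ for every feasible $Z$ with image $\mathbf z$. Let $\Psi(\mathbf x)$ be a feasible preimage of $\mathbf x$.

Restrict further to the range of $\sum_{\mathbf x}\Psi(\mathbf x)$, and let $\Psi_0$ maximize the determinant on the convex hull of the $\Psi(\mathbf x)$. After a change of basis that preserves the inner products $\langle\Phi,\Psi\rangle$, we have $\Psi_0=I$. Optimality gives $\mathrm{tr}\,\Psi(\mathbf x)\le r$, and $\mathrm{tr}\,\Phi(\mathbf y)=\langle\Phi(\mathbf y),\Psi_0\rangle\le n$. Divide $\Psi$ by $r$, multiply $\Phi$ by $r$, and pad with zeros. ∎

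### C. Proof of Lemma 4

Extend $F\equiv W^{1/2}$ multilinearly to $\mathbb R^N$, and put
$$
\mathcal G_\theta(v)\equiv\sum_{S}\theta^{|S|}(\partial_SF(v))^2,
$$
where $\partial_S$ is the mixed derivative in the coordinates of $S$. Let $V$ have mean $v$ and independent coordinates of variance $\theta'$. Expanding $\partial_SF$ around $v$ gives
$$
E\,\mathcal G_\theta(V)=\mathcal G_{\theta+\theta'}(v). \tag{8}
$$

Let $J\ge1$ be chosen later. For $0\le i\le J$, put $s_i\equiv2^{i-J}(1-\sigma)$ and $\sigma_i\equiv\sqrt{1-s_i}$. Define
$$
\Gamma_{i,j}(u)\equiv s_i^j\sum_{|S|=j}(\partial_SF(\sigma_iu))^2\succeq0 .
$$
By (8), $\sum_j\Gamma_{i,j}=T_{\sigma_i}W\preceq I$, and
$$
T_{\sigma_i/\sigma_{i-1}}\sum_jz^j\Gamma_{i-1,j}=\sum_j\Big(\frac{1+z}2\Big)^j\Gamma_{i,j}.
$$
Comparing coefficients of $z$ shows that, for any function $p$ on the integers,
$$
T_{\sigma_i/\sigma_{i-1}}\sum_jp(j)\Gamma_{i-1,j}=\sum_jE\big[p(\mathrm{Bin}(j,\tfrac12))\big]\Gamma_{i,j}. \tag{9}
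$$

Let $l_i\equiv2^{i+2}i^2$. Define $p_0(j)\equiv\chi(j=0)$ and $p_i(j)\equiv\chi(j\le l_i)E[p_{i-1}(\mathrm{Bin}(j,\frac12))]$. Put
$$
W_i\equiv\sum_jp_i(j)\Gamma_{i,j},\qquad D_0\equiv T_{\sigma_0}W-W_0,\qquad D_i\equiv T_{\sigma_i/\sigma_{i-1}}W_{i-1}-W_i .
$$
We have $0\preceq D_0=T_{\sigma_0}(F^2)-(T_{\sigma_0}F)^2\preceq T_{\sigma_0}[(F-I/2)^2]\preceq I/4$. For $i\ge1$, (9) and Hoeffding's inequality give
$$
0\preceq D_i\preceq\Pr\{\mathrm{Bin}(l_i,\tfrac12)\le l_{i-1}\}\,I\preceq\exp(-2^{i+1})I .
$$
Write $b_0\equiv1/4$ and $b_i\equiv\exp(-2^{i+1})$ for these bounds.

Next, we approximate $W_J$. We have $W_J=BB^\top$, where $B(u)$ is the row of blocks $\big(p_J(|S|)s_J^{|S|}\big)^{1/2}\partial_SF(\sigma_Ju)$. Define $B'$ in the same way with the argument $\sigma_{J-1}u$. Then
$$
B=T_{\sigma_J/\sigma_{J-1}}B',\qquad B'B'^\top=\sum_jp_J(j)2^j\Gamma_{J-1,j}\preceq2^{l_J}I.
$$
The ratio $\sigma_J/\sigma_{J-1}$ depends only on $\sigma$. By (3), there are $C,c_0>0$ and a polynomial $P$ of degree at most $d/2$ with $\|B-P\|_4\le C2^{-c_0d}\sqrt{r2^{l_J}}$.

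Take the largest $J$ with $l_J\le c_0d$, so that $2^J=\Omega(d_*)$. Since $\|B\|_4\le\sqrt r$, Hölder's inequality gives $\|W_J-PP^\top\|_2\le\eta$, where $\eta=O(r2^{-c_0d/2})$ does not depend on $W$.

Finally, let $e(\tau)$ be the supremum, over $0\preceq W\preceq I$, of the $L^2$-distance from $T_\tau W$ to $\mathcal P_d$. For $\tau\le\sigma_J$,
$$
T_\tau W=T_{\tau/\sigma_J}W_J+\sum_{i=0}^JT_{\tau/\sigma_i}D_i .
$$
Noise preserves $\mathcal P_d$ and contracts $L^2$, so $e(\tau)\le\eta+\sum_ib_i\,e(\tau/\sigma_i)$. For $k\equiv2^{J-1}$ we have $\sigma_i^{-k}\le\exp(2^{i-2})$, and hence $\sum_ib_i\sigma_i^{-k}<1/2$. It follows that
$$
e(\tau)\le2\eta+\sqrt r\,(\tau/\sigma_J)^k .
$$
Indeed, this is trivial for $\tau\ge\sigma_J$, and the recursion extends it from $\tau\ge\sigma_J\sigma_0^j$ to $\tau\ge\sigma_J\sigma_0^{j+1}$. Taking $\tau=\sigma=\sigma_J^2$ proves the lemma. ∎

### D. Proof of Lemma 5

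Let $c_1$ be the constant of Lemma 4. Take $c\le c_1/2$, so that its error is at most $\eta\equiv2^{-c_1d_*/2}$. Write $g\equiv T_\sigma G^{\le d}=g_+-g_-$ in terms of its positive and negative parts. By (2), $\|g\|_p\le2$.

Let $W$ be the projection onto the range of $g_-$, and let $P_0\in\mathcal P_d$ be within $\eta$ of $T_\sigma W$. Since $E\langle P_0,G^{\le d}\rangle=E\langle P_0,G\rangle\ge0$, we have
$$
E\,\mathrm{tr}\,g_-=-E\langle T_\sigma W,G^{\le d}\rangle\le2\eta .
$$
Put $W'\equiv g_+\chi(\|g\|\le\eta^{-1/2})$. Then
$$
\|g-W'\|_2^2\le\eta^{-1/2}E\,\mathrm{tr}\,g_-+\eta^{(p-2)/2}\|g\|_p^p\le2\eta^{1/2}+2^p\eta^{(p-2)/2}.
$$
Lemma 4, applied to $\eta^{1/2}W'$, places $T_\sigma W'$ within $\eta^{1/2}$ of $\mathcal P_d$. So $T_\sigma g$ is within $O(\eta^{1/4}+\eta^{(p-2)/4})$ of $\mathcal P_d$ in $L^2$. Apply $T_\sigma$ once more, use (2), and take $c$ small. ∎

### E. Proof of Lemma 6

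We may assume $p\le4$ and $0<\theta\equiv\|f\|_p\le1$.

First, we show that some $\tau=\tau(\sigma,p)<1$ satisfies, for all $F\ge0$ and at every point,
$$
T_\tau\big[(T_\sigma F)^2\big]\le\big(T_{\tau\sigma}[F^{p/2}]\big)^{4/p}. \tag{10}
$$
This is a discrete form of local hypercontractivity (compare [21]). At a fixed point, it says that a product of Markov operators is a contraction from $L^{p/2}$ to $L^2$. Since $p/2\le2$, Minkowski's inequality reduces it to one coordinate.

In one coordinate, normalize $T_{\tau\sigma}F=1$ at the given point, and let $\Delta\equiv F(1)-F(-1)$. The left side of (10) equals $1+\sigma^2(1-\tau^2)\Delta^2/4$. Both arguments of $F$ have probability at least $(1-\sigma)/2$, so $F\le2/(1-\sigma)$. Strong convexity of $t^{p/2}$ on this range gives $T_{\tau\sigma}[F^{p/2}]\ge1+c\Delta^2$ with $c=c(\sigma,p)>0$. Thus (10) holds for $\tau$ close to one.

Next, define
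$$
H\equiv T_\sigma\big[\|f\|^2\big],\qquad \mathcal B\equiv\big\{u:T_{\tau\sigma}[\|f\|^p](u)\le\theta^{p/2}\big\},\qquad \psi\equiv T_\tau\chi(\cdot\in\mathcal B).
$$
By Markov's inequality, the complement of $\mathcal B$ has measure at most $\theta^{p/2}\le\theta$. Hence $\|1-\psi\|_4^2\le\theta^{1/2}$. From $0\le\psi\le1$, self-adjointness of $T_\tau$, and (10), we obtain
$$
\|\psi^2H\|_2^2\le E[\psi H^2]=E\big[\chi(\cdot\in\mathcal B)\,T_\tau[H^2]\big]\le\theta^2 .
$$
By (3), there is a polynomial $P$ of degree $O(d)$ with $\|P-\psi\|_8\le4^{-d}$. By (2), $\|H\|_4\le\|f\|_8^2\le7^d$. Therefore
$$
\begin{aligned}
\|(1-P)^2\|_2&\le2\theta^{1/2}+2\cdot16^{-d},\\
\|P^2H\|_2&\le2\|\psi^2H\|_2+2\|P-\psi\|_8^2\|H\|_4\le2\theta+2(7/16)^d .
\end{aligned}
$$

Finally, put $S\equiv4(1-P)^2+4P^2H$. Separating the cases $P\le\frac12$ and $P>\frac12$ shows that $S\ge\min\{1,H\}$ everywhere. For large $K$, the degree of $S$ is at most $Kd$. Hence
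$$
\Pr\{\|f(\mathbf U)\|>1\}\le E[\pi\min\{1,H\}]\le E[\pi S]=E[\pi^{\le Kd}S]\le2\|S\|_2,
$$
and the lemma follows. ∎

### F. Proof of Lemma 7

First, we represent the side information by bits. Choose $m$, a map $g:\{\pm1\}^m\to\mathcal Y$, and a coupling of $Y$ with a uniform $V\in\{\pm1\}^m$ such that $\Pr\{g(V)\ne Y\}\le\delta$. Let $v_x$ and $\tilde v_x$ be the densities of $V$ given $X=x$ in the chain $X\to Y\to V$, under $\mu$ and $\tilde\mu$ respectively. Let $v_{\mathbf x}$ and $\tilde v_{\mathbf x}$ be their products on $\{\pm1\}^{mn}$.

The operator $\varphi\mapsto E[\varphi(X)|V]$ fixes constants. It maps functions of mean zero to functions of mean zero, with norm at most $\sqrt\kappa$. Under its $n$-th tensor power, the images of the $\varphi_{\mathbf s}$ with different supports are orthogonal, and the image of $\varphi_{\mathbf s}$ has no term of degree below $|\mathbf s|$. Expanding $wb/\mu_X$ in the basis $\varphi_{\mathbf s}$, we obtain, for every signed measure $w$ and vector-valued $b$,
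$$
\Big\|\sum_{\mathbf x}w(\mathbf x)b(\mathbf x)v_{\mathbf x}^{\le k}\Big\|_2^2\le\sum_{|\mathbf s|\le k}\kappa^{|\mathbf s|}\Big\|\sum_{\mathbf x}w(\mathbf x)\varphi_{\mathbf s}(\mathbf x)b(\mathbf x)\Big\|^2 . \tag{11}
$$
The same holds for $\tilde v$.

Choose $\sigma\in[\frac12,1)$ with $m(1-\sigma^3)\le\delta$. Put $p\equiv1+\sigma^{-2}$, take $K$ from Lemma 6, and let $d\equiv\lfloor\vartheta n/(2K)\rfloor$. Generate $\mathbf V$ from $\mathbf Y$ coordinatewise, and obtain $\mathbf U$ from $\mathbf V$ by noise with parameter $\sigma$. Then $\mathbf U$ has density $T_\sigma\pi$, where $\pi\equiv\sum_{\mathbf x}\omega(\mathbf x)v_{\mathbf x}$.

By (11), $\|\pi^{\le2Kd}\|_2\le2$ for large $n$. So Lemma 6 applies to polynomials of degree at most $2d$. Since $\mathbf X\in\mathcal T$, the sequences $g(\mathbf U)$ and $\mathbf Y$ differ in at most $3\delta n$ places with probability tending to one. In that event,
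$$
\mathrm{val}(\mathbf Y)\ge\mathrm{val}(g(\mathbf U))-3\delta n. \tag{12}
$$

Next, take $\Phi,\Psi$ from Lemma 3, and put $k_{\mathbf x}\equiv T_{\sigma^3}\tilde v_{\mathbf x}^{\le d}$. Define
$$
Z\equiv\sum_{\mathbf x}\omega(\mathbf x)\Psi(\mathbf x)k_{\mathbf x},\qquad
f_1\equiv\sum_{\mathbf x}\omega(\mathbf x)k_{\mathbf x},\qquad
f_2(\mathbf u)\equiv\frac1n\sum_{\mathbf x}\omega(\mathbf x)L_{g(\mathbf u)}(\mathbf x)k_{\mathbf x}(\mathbf u).
$$
Their degrees are at most $d+m\le2d$, and
$$
\langle\Phi(g(\mathbf u)),Z(\mathbf u)\rangle=\mathrm{val}(g(\mathbf u))f_1(\mathbf u)-nf_2(\mathbf u). \tag{13}
$$
We estimate these three polynomials under the uniform measure.

The function $G\equiv\sum_{\mathbf x}\omega(\mathbf x)\Psi(\mathbf x)\tilde v_{\mathbf x}$ is positive semidefinite, and $\|G^{\le d}\|_2\le2$ by (11). For sufficiently small $c$, Lemma 5 gives $P\in\mathcal P_d$ with $r\|Z-P\|_p\to0$.

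Let $w\equiv\omega-\mu_X$ and $\hat w(\mathbf s)\equiv\sum_{\mathbf x}w(\mathbf x)\varphi_{\mathbf s}(\mathbf x)$. Taking $b=1$ in the definition of $\Lambda$ gives
$$
\sum_{|\mathbf s|\le\vartheta n}\kappa^{|\mathbf s|}\hat w(\mathbf s)^2\le(1+\varepsilon_n)^2-1\to0 . \tag{14}
$$
Since $\sum_{\mathbf x}\mu_X(\mathbf x)k_{\mathbf x}=1$, (2) and (11) give $\|f_1-1\|_p\to0$.

For $f_2$, write
$$
f_2(\mathbf u)=\frac1n\sum_{i=1}^n\sum_{x\in\mathcal X}L(x,g(u_i))\sum_{\mathbf x}\omega(\mathbf x)\chi(x_i=x)k_{\mathbf x}(\mathbf u).
$$
The coefficient at $\mathbf s$ of the signed measure $w(\mathbf x)\chi(x_i=x)$ has square at most $\sum_{\mathbf s'}\hat w(\mathbf s')^2$, where $\mathbf s'$ ranges over the $q$ indices that agree with $\mathbf s$ outside $i$. For this measure and $k=d$, the right side of (11) is therefore at most $q/\kappa$ times the left side of (14).

By (2), replacing $\omega$ with $\mu_X$ thus changes $f_2$ by $o(1)$ in $L^p$. After the replacement, $f_2$ becomes
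$$
\frac1n\sum_i\sum_x\mu_X(x)L(x,g(u_i))\,(T_{\sigma^3}\tilde v_x)(u_i).
$$
This is an average of bounded i.i.d. terms. By the choice of $g$ and $\sigma$, their mean $\lambda$ is at least $E_{\tilde\mu}L-2\delta$. Hence $\|f_2-\lambda\|_p\to0$.

Finally, apply Lemma 6 to $r(Z-P)/\delta$, $(f_1-1)/\delta$ and $(f_2-\lambda)/\delta$. With probability tending to one, all three have norm at most one at $\mathbf U$. Since $P(\mathbf U)\succeq0$ and $\|\Phi\|\le rn$, the left side of (13) is then at least $-\delta n$. Using $0\le\mathrm{val}\le n$, we obtain
$$
\mathrm{val}(g(\mathbf U))\ge n(\lambda-3\delta)\ge n(E_{\tilde\mu}L-5\delta).
$$
Together with (12), this proves the lemma. ∎

## References

[1] J. Muramatsu and S. Miyake, "Construction of Slepian-Wolf source code and broadcast channel code based on hash property," arXiv:1006.5271.

[2] J. Muramatsu and S. Miyake, "Hash property and coding theorems for sparse matrices and maximum-likelihood coding," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

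[3] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, 1973.

[4] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[5] J. Feldman and C. Stein, "LP decoding achieves capacity," *Proc. SODA*, 2005.

[6] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241.

[7] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, vol. 43, 1991.

[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[9] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," arXiv:1411.6317.

[10] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

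[11] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[12] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, 2019.

[13] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs," arXiv:1911.02911.

[14] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte-MacWilliams inequalities," *IEEE Trans. Inform. Theory*, vol. 23, 1977.

[15] M. Mendel and A. Naor, "Nonlinear spectral calculus and super-expanders," *Publ. Math. IHÉS*, vol. 119, 2014.

[16] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," arXiv:1305.3268.

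[17] C. Thommesen, "The existence of binary linear concatenated codes with Reed-Solomon outer codes which asymptotically meet the Gilbert-Varshamov bound," *IEEE Trans. Inform. Theory*, vol. 29, 1983.

[18] V. Guruswami and P. Indyk, "Efficiently decodable codes meeting Gilbert-Varshamov bound for low rates," *Proc. SODA*, 2004.

[19] A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Trans. Inform. Theory*, vol. 36, 1990.

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[21] D. Bakry, F. Bolley, and I. Gentil, "Dimension dependent hypercontractivity for Gaussian kernels," *Probab. Theory Related Fields*, vol. 154, 2012.
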